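# Which particles survive diffusion resampling?

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion resampling draws new particles by running a reverse diffusion for a time $T$, starting from a Gaussian fitted to the weighted samples. We ask what fraction of its weight an individual particle keeps, and find that the method applies an implicit validation gate at Mahalanobis radius $R_T=2\sqrt T e^{T}$. For large $T$, the fraction guaranteed at radius $r$ is $\Phi(2\sqrt T-e^{-T}r)+o(1)$. The worst-case total variation bias in dimension $d$ is asymptotic to $\min\{1,d\,e^{-2T}/(4T)\}$, uniformly in $d$. With more dimensions than particles, the method reduces to deleting the small weights. The gate can disable a particle filter. For a two-state model with switching probability $\varepsilon$, there is a sharp transition at $T\sim\frac12\log\min\{N,1/\varepsilon\}$ between tracking the state and missing every switch. In particular, increasing the number $N$ of particles can turn a working filter into a useless one.

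## 1. Introduction

Take weighted samples $\{(w_i,X_i)\}_{i=1}^N$ and a resampling scheme that gives the $i$-th particle $N\gamma_i$ offspring on average. The classical schemes satisfy

$$\gamma_i/w_i=1,\qquad i=1,\ldots,N,$$

however small $w_i$ is (Chopin and Papaspiliopoulos, 2020). Filtering relies on this. A hypothesis that eventually proves correct usually starts with a small weight, and it must survive many resampling steps while evidence accumulates.

Gradient-based learning of state-space models calls for differentiable resampling. One approach keeps a classical scheme and corrects its gradient (Ścibior and Wood, 2021). Another replaces the scheme by a smooth transport, such as entropic optimal transport (Corenflos et al., 2021). Diffusion resampling (Andersson and Zhao, 2025) is of the second kind. It simulates a reverse diffusion with the ensemble score of Bao et al. (2024), starting from a moment-matched Gaussian at a finite horizon, mostly $T\in\{1,2,3\}$ in the reported experiments.

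Andersson and Zhao bound the Wasserstein error of their method under strong log-concavity. They also observe that the exactly simulated diffusion returns the input particles with modified probabilities $\gamma_i$. The general theory of diffusion models bounds the total variation distance between $\gamma$ and $w$ by $O(\sqrt d\,e^{-T})$ (Benton et al., 2024). These are absolute errors, and they do not tell us whether a light particle survives. We therefore study the ratio $\gamma_i/w_i$, and obtain the following results.

- We determine the worst-case ratio as a function of the particle's Mahalanobis radius (Theorem 1). We also show that the output has Gaussian tails whatever the input (Proposition 1).
- We determine the worst-case total variation bias, with its constant, uniformly in the dimension (Theorem 2). It is smaller than the square of the previous bound.
- When the dimension exceeds the number of particles, we identify the resampling rule. It is weight truncation with the full covariance (Theorem 3), and it tends to winner-take-all with a diagonal covariance (Proposition 2).
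- We find the critical horizon for tracking a rarely switching state (Theorem 4).

None of the results assumes log-concavity or a bound on the score error.

## 2. Offspring probabilities

We call the weighted samples a *cloud* and assume that all weights are positive. Let $\mu_N$ and $\Sigma_N$ be its weighted mean and covariance. We work in the affine hull of the cloud, whose dimension we denote by $d$, so that $\Sigma_N$ is invertible. A cloud with a single location is left unchanged. Define the standardised particles and their Mahalanobis radii by

$$x_i=\Sigma_N^{-1/2}(X_i-\mu_N),\qquad r_i=|x_i|.$$

Then $\sum_iw_ix_i=0$, $\sum_iw_ix_ix_i^{\mathsf T}=I_d$ and $\sum_iw_ir_i^2=d$.

We use the configuration of the experiments in Andersson and Zhao (2025): reference $\mathrm N(\mu_N,\Sigma_N)$ and squared dispersion $\Sigma_N$. In standardised coordinates, each re-sample is the endpoint of

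$$\mathrm dU(t)=\bigl[U(t)+2\nabla\log p^N_{T-t}(U(t))\bigr]\mathrm dt+\sqrt2\,\mathrm dB(t),\qquad U(0)\sim\mathrm N(0,I_d),\tag{1}$$

where $p_t^N=\sum_iw_i\,\mathrm N(e^{-t}x_i,(1-e^{-2t})I_d)$. As in their analysis, we take (1) to be simulated exactly. Throughout, we write

$$\rho=e^{-T},\qquad s=\sqrt{1-\rho^2},\qquad\lambda=\rho^2/s^2,\qquad a=\rho/s^2,\qquad R_T=2\sqrt T\,e^T.$$

Note that $a^2=\lambda(1+\lambda)$. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$, and $\xi$ is a standard Gaussian of the appropriate dimension.

Equation (1) has the transition kernel of the time-reversed noising process. By Bayes' rule, a path started at $u$ therefore ends at $x_i$ with probability

$$\alpha_i(u)=\frac{w_i\exp(a\langle u,x_i\rangle-\lambda r_i^2/2)}{\sum_jw_j\exp(a\langle u,x_j\rangle-\lambda r_j^2/2)}.\tag{2}$$

With $f=p_T^N/\varphi$, the offspring probabilities are (Andersson and Zhao, 2025, Appendix D)

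$$\gamma_i=\mathbb E[\alpha_i(\xi)]=w_i\,\mathbb E\Bigl[\frac1{f(\rho x_i+s\xi)}\Bigr].\tag{3}$$

### 2.1 Two locations

Suppose that the cloud occupies two locations, with masses $p$ and $1-p$. They standardise to $\sqrt{(1-p)/p}$ and $-\sqrt{p/(1-p)}$, whatever their distance. The first location thus receives the mass

$$\Gamma(p)=\mathbb E\Bigl[\operatorname{logistic}\Bigl(\log\frac p{1-p}+\frac{a\,\xi}{\sqrt{p(1-p)}}-\frac{\lambda(1-2p)}{2p(1-p)}\Bigr)\Bigr].\tag{4}$$

At $T=1$, the inequality $\operatorname{logistic}(z)\le e^{z/2}$ gives $\Gamma(10^{-3})<3\times10^{-9}$. The absolute error is only $10^{-3}$, but the rare location has been erased.

## 3. Bias analysis

### 3.1 The gate

Let $S_{T,d}(r)$ be the infimum of $\gamma_i/w_i$ over all clouds of dimension at most $d$, of any size, and over all their particles with $r_i\le r$.

**Theorem 1.** *For $T\ge1$, every particle of every cloud satisfies*

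$$\frac{\gamma_i}{w_i}\ge(1-\rho^4)^{(d-1)/2}\;\mathbb E\Bigl[\frac1{1+\lambda\exp((\rho r_i+s\xi)^2/2)}\Bigr].\tag{5}$$

*If $T\to\infty$ and $d=o(e^{4T})$, then*

$$\sup_{r\ge1}\bigl|S_{T,d}(r)-\Phi(2\sqrt T-e^{-T}r)\bigr|\to0.$$

*Proof.* See Appendix A.

A particle inside radius $(1-\delta)R_T$ thus keeps essentially all its weight, wherever the other particles are. A particle at radius $(1+\delta)R_T$ can lose essentially all of it.

This gives a rule for choosing the horizon: take $T$ large, with $R_T\ge(1+\delta)\max_ir_i$. The condition on $d$ then holds automatically, because $d\le\max_ir_i^2$.

Far outside the gate, almost no mass is left, for any cloud.

**Proposition 1.** *For every cloud and all $T,r>0$,*

$$\sum_{i:\,r_i\ge r}\gamma_i\le\exp\Bigl(-\frac{\rho^2r^2}8+\frac{\rho r\sqrt d}2+\frac{\rho^2d}4\Bigr).$$

*Proof.* See Appendix B.

The input may have tail mass $d/r^2$ at radius $r$. One resampling step replaces this by a Gaussian tail, uniformly in $N$. Appendix B also shows that discretising (1) does not avoid Gaussian tails.

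### 3.2 Worst-case bias

Write $\mathrm{TV}(\gamma,w)=\frac12\sum_i|\gamma_i-w_i|$. Convexity gives $\mathrm{KL}(p_T^N\|\varphi)\le d\lambda/2$. Data processing and Pinsker's inequality then give the standard bound $\mathrm{TV}(\gamma,w)\le\frac12\sqrt{d\lambda}$. The true worst case is much smaller.

**Theorem 2.** *As $T\to\infty$, uniformly in $d\ge1$,*

$$\sup\mathrm{TV}(\gamma,w)=(1+o(1))\min\Bigl\{1,\frac{d\,e^{-2T}}{4T}\Bigr\},$$

*where the supremum is over all clouds of dimension at most $d$.*

*Proof.* See Appendix C.

The quantity $d\,e^{-2T}/(4T)=d/R_T^2$ is Chebyshev's bound on the mass outside the gate. To leading order, the worst that can happen is the deletion of this mass.

**Remark 1.** The proofs of Theorems 1 and 2 do not use the atomic form of the input. They apply to any distribution with mean zero and identity covariance, with $\gamma_i/w_i$ replaced by the density of the output relative to the input. Theorem 2 is therefore also the exact worst-case initialisation error of the reverse Ornstein–Uhlenbeck sampler with the true score on such data.

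### 3.3 More dimensions than particles

If $N$ is at most the ambient dimension plus one, particles in general position are affinely independent. Standardisation then removes their geometry, and the profile of Theorem 1 describes the whole output.

**Theorem 3.** *For affinely independent particles, $\gamma$ depends only on $w$ and $T$. Put*

$$g_i=\Phi\Bigl(2\sqrt T-\frac{e^{-T}}{\sqrt{w_i}}\Bigr),\qquad A=\sum_iw_ig_i.$$

*For every $c>0$, as $T\to\infty$, uniformly over all $N$ and $w$ with $A\ge c$,*

$$\sum_i\Bigl|\gamma_i-\frac{w_ig_i}A\Bigr|\to0.$$

*Proof.* See Appendix D.

In this regime the method deletes the particles with weight below $e^{-2T}/(4T)$ and resamples the rest multinomially.

Andersson and Zhao also suggest replacing $\Sigma_N$ by its diagonal. Equations (2) and (3) then hold with each coordinate standardised separately. This version is more selective still.

**Proposition 2.** *Fix $N\ge2$, $T>0$, and weights with $w_1>w_j$ for all $j\ne1$. Let all coordinates of the particles be independent draws from one atomless distribution. With the diagonal reference, $\gamma_1\to1$ almost surely as the ambient dimension tends to infinity.*

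*Proof.* See Appendix E.

## 4. Consequences for filtering

### 4.1 A rarely switching state

Let $Z_j\in\{0,1\}$ start at $Z_0=0$ and switch with probability $\varepsilon\le\frac12$ at each step. We observe $O_j=Z_j+\sigma\zeta_j$, where $\sigma>0$ is fixed and the $\zeta_j$ are independent standard Gaussians. The problem becomes easier as $\varepsilon\to0$: the optimal filter errs with probability of order $\varepsilon\log(1/\varepsilon)$ (Khasminskii and Zeitouni, 1996).

Run the bootstrap particle filter for this model with $N$ particles, applying diffusion resampling at every step. Let $\widehat P_j$ be its estimate of the probability that $Z_j=1$ given $O_1,\ldots,O_j$. Put

$$M=\min\{N,1/\varepsilon\},\qquad\mathcal E_J=\frac1J\sum_{j=1}^J\mathbb E|\widehat P_j-Z_j|.$$

**Theorem 4.**

1. *Fix $\delta\in(0,\frac12)$ and $b>0$, and let $J=\lceil M^b/\varepsilon\rceil$. If $M\to\infty$ and $T\le(\frac12-\delta)\log M$, then $\max_{j\le J}\widehat P_j\to0$ in probability and $\mathcal E_J\to\frac12$.*
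2. *If $T\ge\frac12\log M$, then $\mathcal E_J\le C/\sqrt M$ for all $J$, where $C$ depends only on $\sigma$. The same bound holds for multinomial resampling.*

*Proof.* See Appendix F.

In the first case the state switches about $M^b$ times and the filter detects none of the switches. Newly switched particles carry mass of order $1/M$, so they lie at radius of order $\sqrt M$. They are deleted before the observations can promote them.

More particles can therefore do harm. Fix a large $T$ and let $\varepsilon\to0$. With $N=\lfloor e^{2T}\rfloor$ the error is $O(e^{-T})$ over any number of steps. With $N\ge1/\varepsilon$, the error over $\lceil\varepsilon^{-2}\rceil$ steps tends to $\frac12$.

### 4.2 Modes of comparable mass

The bias favours survival when two modes have similar masses. Suppose that we resample a two-location cloud repeatedly, without moving or reweighting it. The mass of one location then evolves by $NP_{j+1}\sim\mathrm{Bin}(N,\Gamma(P_j))$. Under multinomial resampling this is the Wright–Fisher chain, which loses a location after $O(N)$ steps on average (Ewens, 2004).

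**Proposition 3.** *For every $T>0$ we have $0<\Gamma'(\frac12)<1$. Consequently there are $\delta\in(0,\frac12)$ and $c>0$, depending only on $T$, with the following property. If $|P_0-\frac12|\le\delta$, then with probability at least $1-2e^{-cN}$ we have $|P_j-\frac12|\le\delta$ for all $j\le e^{cN}$.*

*Proof.* See Appendix G.

Comparable modes thus coexist for exponentially many steps, although their masses are pulled towards equality.

## 5. Related work

The closest work is Andersson and Zhao (2025), from which we take the algorithm and Equation (3). Their Appendix E bounds the resampling error by a $\chi^2$ divergence between the reference and $p_T^N$. Gourevitch et al. (2026) use a related construction for categorical variables and study its gradients. Wang et al. (2026) bound the discretisation error of training-free diffusion samplers.

Initialisation error is usually bounded through the distance of the noised distribution from the Gaussian (Benton et al., 2024). Brešar and Mijatović (2024) prove cut-off results for that distance with multimodal data. Theorem 2 concerns the output of the sampler, and its sharp order in fixed dimension uses a cancellation in the reverse process.

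Lin et al. (2024) observed empirically that a finite horizon prevents image models from producing very bright or very dark samples. Lipschitz images of a Gaussian are known to have light tails (Jaini et al., 2020). Proposition 1 needs no Lipschitz bound and is uniform over the input.

Biroli et al. (2024) and Biroli and Mézard (2024) analyse the softmax (2) for equally weighted random data as a random energy model. Our proof of Theorem 3 uses the truncation method familiar from that model (Bovier et al., 2002). Here moment matching makes the variance of each energy inversely proportional to the particle's weight, which produces the threshold. Deliberate versions of the two effects are the validation gates of target tracking (Bar-Shalom and Fortmann, 1988) and truncation sampling in language models (Hewitt et al., 2022).

## 6. Conclusion

Diffusion resampling with a moment-matched reference protects the particles within Mahalanobis radius $2\sqrt Te^T$ and can delete those beyond it. This gate determines its worst-case bias, its form in high dimension, and the horizon needed to track rare switches. The horizon should grow with the logarithm of the largest Mahalanobis radius in the cloud.

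**Limitations and future work.** The sharp constants are asymptotic in $T$. At small horizons one should use (4), (5) and Proposition 1. Apart from the tail bound in Appendix B, we treat exact simulation of (1), and we have run no numerical experiments. The sharp gate for a given numerical solver, or for the probability flow ODE, remains to be found.

## A. Proof of Theorem 1

Let $\varphi_s$ be the density of $\mathrm N(0,s^2)$. The one-dimensional Mehler kernel is

$$m_T(y,x)=\frac{\varphi_s(y-\rho x)}{\varphi(y)}=\frac1s\exp\Bigl(axy-\frac\lambda2(x^2+y^2)\Bigr),$$

and $f(y)=\sum_jw_j\prod_{k=1}^dm_T(y_k,x_{jk})$.

Fix $i$ and rotate coordinates so that $x_i=(r_i,0,\ldots,0)$. Define

$$f_1(y)=\sum_jw_j\,m_T(y,x_{j1}),\qquad Y=\rho r_i+s\xi.$$

Thus $f_1$ is the function $f$ of the cloud projected onto the first axis. The projected cloud has mean zero and variance one.

**Lemma 1.** *For $T\ge1$,*

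$$\gamma_i/w_i\ge(1-\rho^4)^{(d-1)/2}\,\mathbb E[1/f_1(Y)],\tag{6}$$

$$e^{-\lambda(1+y^2)/2}\le f_1(y)\le1+\lambda e^{y^2/2}.\tag{7}$$

*Proof.* By symmetry of the kernel and the semigroup property,

$$\mathbb E[m_T(s\xi,x)]=\int m_T(y,0)\,m_T(y,x)\,\varphi(y)\,\mathrm dy=m_{2T}(0,x)\le(1-\rho^4)^{-1/2}.$$

Averaging $f(\rho x_i+s\xi)$ over the last $d-1$ coordinates of $\xi$ therefore gives at most $(1-\rho^4)^{-(d-1)/2}f_1(Y)$. Conditional Jensen's inequality in (3) proves (6).

The lower bound in (7) is Jensen's inequality for the exponential. For the upper bound, expand $\varphi_s(y-\rho x_{j1})$ to second order. The linear term averages to zero, so

$$\varphi(y)f_1(y)\le\varphi_s(y)+\frac{\rho^2}2\sup\varphi_s''\le\frac{\varphi(y)}s+\frac{\rho^2e^{-3/2}}{s^3\sqrt{2\pi}}.$$

Since $1/s=\sqrt{1+\lambda}\le1+\lambda/2$ and $\lambda\le1$, we obtain

$$f_1(y)\le\Bigl(1+\frac\lambda2\Bigr)\Bigl(1+\frac\lambda4e^{y^2/2}\Bigr)\le1+\lambda e^{y^2/2}.\qquad\blacksquare$$

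Inequality (5) follows from (6) and (7).

For the limit, note that $S_{T,d}$ is non-increasing. It is at most one on $[1,\infty)$, as the symmetric two-point cloud shows. By monotonicity and the continuity of $\Phi$, it suffices to prove $S_{T,d}(r)\to\Phi(-c)$ at $r=R_T+ce^T$, for each fixed $c\in\mathbb R$. At this radius, for fixed $\xi$,

$$Y^2/2=2T+2\sqrt T(c+\xi)+O(1).$$

**Lower bound.** The expectation in (5) is non-increasing in $r_i\ge0$, since it is the Gaussian convolution of a symmetric unimodal function. We may therefore take $r_i=r$. As $\log\lambda=-2T+o(1)$, the integrand tends to $\mathbf 1\{\xi<-c\}$ almost surely. The prefactor tends to one because $d\rho^4\to0$.

**Upper bound.** Take the two-point cloud with $x_1=r$ and $w_1=1/(1+r^2)$, for which $f=f_1$. By (7),

$$1/f(Y)\le e^{\lambda(1+Y^2)/2}.$$

The right side tends to one and is at most $Ce^{\xi^2/4}$ for large $T$. Moreover,

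$$f(Y)\ge w_1m_T(Y,r)\ge w_1e^{(Y^2-\xi^2)/2}=\exp\bigl(2\sqrt T(c+\xi)+O(\log T)\bigr),$$

which diverges when $\xi>-c$. The reverse Fatou lemma gives $\limsup\gamma_1/w_1\le\Phi(-c)$. ∎

## B. Proof of Proposition 1

By Jensen's inequality, the denominator of (2) is at least $e^{-\lambda d/2}$. If $|u|\le\rho r$, the function $v\mapsto a|u|v-\lambda v^2/2$ decreases on $[r,\infty)$. Hence

$$\sum_{i:\,r_i\ge r}\alpha_i(u)\le\min\{1,e^z\},\qquad z=\frac{\lambda d}2+ar|u|-\frac{\lambda r^2}2.$$

If $|u|>\rho r$, then $z>0$ and the same inequality is trivial. Next,

$$\min\{1,e^z\}\le e^{s^2z/2}=\exp\Bigl(\frac{\rho^2d}4+\frac{\rho r|u|}2-\frac{\rho^2r^2}4\Bigr).$$

Set $u=\xi$ and apply the Gaussian concentration bound $\mathbb E[e^{\theta|\xi|}]\le e^{\theta\sqrt d+\theta^2/2}$ with $\theta=\rho r/2$. ∎

**Discretised solvers.** Put $\ell_i=a\langle u,x_i\rangle-\lambda r_i^2/2$ and $\hat x=\sum_i\alpha_i(u)x_i$. Exponential tilting by $\ell$ increases the mean of $\ell$, so $\sum_i\alpha_i\ell_i\ge\sum_iw_i\ell_i=-\lambda d/2$. Therefore

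$$|\hat x|^2\le\sum_i\alpha_ir_i^2\le d+2|u||\hat x|/\rho,$$

and $|\hat x|\le2|u|/\rho+\sqrt d$. The score at time $T$ is $(\rho\hat x-u)/s^2$. The same argument at any $t>0$ gives

$$|\nabla\log p_t^N(u)|\le\frac{3|u|+\sqrt d}{1-e^{-2t}}.$$

Consider a $K$-step solver whose updates are fixed linear combinations of the state, the score at a positive time, and Gaussian noise. This covers the Euler and exponential integrators, for both the SDE and the ODE. By induction, its output has norm at most $C(\sqrt d+\sum_{k=0}^K|\xi_k|)$, where the $\xi_k$ are its Gaussian inputs and $C$ does not depend on the cloud.

## C. Proof of Theorem 2

**Upper bound.** Fix $\delta\in(0,1)$. For particle $i$, use the notation of Appendix A and put $u=\rho r_i$ and $D_i=1-\mathbb E[1/f_1(Y)]$. By (6),

$$\mathrm{TV}(\gamma,w)=\sum_iw_i(1-\gamma_i/w_i)_+\le d\rho^4+\sum_iw_i(D_i)_+.\tag{8}$$

We bound $D_i$ in three ranges of $u$. The constants do not depend on $d$ or on the cloud.

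*Range $u\le1$.* Write $m=m_T(\cdot,r_i)$, so that $Y$ has density $m\varphi$. Since $\int f_1\varphi=1$, Jensen's inequality gives $\int(1-1/f_1)\varphi\le0$. With norms taken under $\varphi$, it follows that

$$D_i=\int m\,(1-1/f_1)\,\varphi\le\int(m-1)(1-1/f_1)\,\varphi\le\|m-1\|_3\,\|1-1/f_1\|_{3/2}.$$

As a function of $(u,\rho^2)\in[0,1]\times[0,\frac12]$, the value $m(y)=\varphi_s(y-u)/\varphi(y)$ equals one at the origin. Its partial derivatives are bounded by $C(1+y^2)e^{2|y|}$. Thus $\|m-1\|_3\le C(u+\rho^2)$.

By (7), the negative part of $1-1/f_1$ has norm $O(\lambda)$. The positive part is at most $\min\{1,\lambda e^{y^2/2}\}$. Splitting the integral at $|y|=2\sqrt T$ gives

$$\int\min\{1,\lambda e^{y^2/2}\}^{3/2}\varphi\le\int\min\{1,\lambda e^{y^2/2}\}\,\varphi\le C\rho^2\sqrt T.$$

Hence $\|1-1/f_1\|_{3/2}\le C\rho^{4/3}T^{1/3}\le C'\rho^{5/4}$, and

$$D_i\le C\rho^{9/4}(1+r_i^2).$$

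*Range $1<u\le2(1-\delta)\sqrt T$.* By (7), for large $T$,

$$D_i\le\mathbb E\min\{1,\lambda e^{Y^2/2}\}\le\lambda e^{(2-\delta)^2T/2}+\mathbb P(|\xi|>\delta\sqrt T)\le\frac1{4T}\le\frac{r_i^2}{R_T^2}.$$

*Range $u>2(1-\delta)\sqrt T$.* Here $D_i\le1\le(1-\delta)^{-2}r_i^2/R_T^2$.

Substituting these bounds into (8) and using $\sum_iw_ir_i^2=d$ yields

$$\mathrm{TV}(\gamma,w)\le(1-\delta)^{-2}\frac d{R_T^2}+Cd\rho^{9/4}.$$

Since $\rho^{9/4}=o(R_T^{-2})$ and $\delta$ is arbitrary, the upper bound follows.

**Lower bound.** Put $r=(1+\delta)R_T$ and $n=\min\{d,\lfloor(1-\delta)r^2\rfloor\}$. In $\mathbb R^n$, give weight $1/(2r^2)$ to each of the $2n$ points $\pm re_k$. Give the remaining weight $w_0=1-n/r^2\ge\delta$ to the origin. This cloud is standardised.

Let $\theta=1/(1+\delta)$. For an outer particle $i$ we have $\alpha_i\le\min\{1,\alpha_i/\alpha_0\}\le(\alpha_i/\alpha_0)^\theta$. Taking expectations gives

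$$\frac{\gamma_i}{w_i}\le\frac{w_i^{\theta-1}}{\delta}\exp\Bigl(\frac{\lambda r^2}2\bigl(\theta^2(1+\lambda)-\theta\bigr)\Bigr)=\exp\bigl(-2T(1-\theta)\delta+o(T)\bigr)\to0.$$

Here we used $\log(1/w_i)=2T+o(T)$ and $\lambda r^2/2=2T(1+\delta)^2+o(1)$. The estimate does not depend on $n$. Hence $\mathrm{TV}(\gamma,w)\ge(1-o(1))\,n/r^2$ uniformly in $d$, and letting $\delta\to0$ completes the proof. ∎

## D. Proof of Theorem 3

Here $d=N-1$. The matrix with rows $\sqrt{w_i}\,(1,x_i^{\mathsf T})$ is square and has orthonormal columns. Its rows are therefore orthonormal, so

$$\langle x_i,x_j\rangle=\frac{\mathbf 1\{i=j\}}{w_i}-1.$$

Let $\xi_0$ be a standard Gaussian independent of $\xi$. The variables $G_i=\sqrt{w_i}(\xi_0+\langle\xi,x_i\rangle)$ are then independent standard Gaussians. Common factors cancel in (2), which leaves

$$\gamma_i=\mathbb E\Bigl[\frac{W_i}{\sum_jW_j}\Bigr],\qquad W_i=w_i\exp\Bigl(v_iG_i-\frac{s^2v_i^2}2\Bigr),\qquad v_i=\frac a{\sqrt{w_i}}.$$

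This depends only on $w$ and $T$. Note that $g_i=\Phi(2\sqrt T-s^2v_i)$, and that for any interval $I$,

$$\mathbb E[W_i\mathbf 1\{G_i\in I\}]=w_ie^{\rho^2v_i^2/2}\,\mathbb P(G_i+v_i\in I).\tag{9}$$

We construct functions $W_i'$ of $G_i$, with $0\le W_i'\le W_i$, such that uniformly in $i$ and $w$,

$$\mathbb E[W_i']=w_i(g_i+o(1)),\qquad\operatorname{Var}[W_i']=o(w_i),\qquad\mathbb E\min\{1,W_i-W_i'\}=o(w_i).\tag{10}$$

*Case $v_i\le1$.* Take $W_i'=W_i$. Then $g_i\to1$, the mean is given by (9), and $\operatorname{Var}[W_i]\le Cw_i^2v_i^2=Ca^2w_i$.

*Case $1<v_i\le4\sqrt T$.* Put $h_\pm=2\sqrt T\pm T^{-1/4}$ and take $W_i'=W_i\mathbf 1\{G_i\le h_-\}$. The mean follows from (9). Since $w_i<a^2$,

$$W_i'\le a^2e^{h_-^2/(2s^2)}\le Ce^{-2T^{1/4}},$$

which gives the variance bound. Finally,

$$\mathbb E\min\{1,W_i-W_i'\}\le\mathbb E[W_i\mathbf 1\{h_-<G_i\le h_+\}]+\mathbb P(G_i>h_+)\le Cw_iT^{-1/4}+e^{-2T-2T^{1/4}}.$$

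This is $o(w_i)$ because $w_i\ge e^{-2T}/(16T)$.

*Case $v_i>4\sqrt T$.* Take $W_i'=0$. Then $g_i\to0$, and for large $T$,

$$\mathbb E\min\{1,W_i\}\le\mathbb E\sqrt{W_i}\le\sqrt{w_i}\,e^{-v_i^2/9}=w_i\,\frac{v_i}a\,e^{-v_i^2/9}=o(w_i).$$

Now let $\Omega=\sum_iW_i$ and $\Omega'=\sum_iW_i'$. By (10) and independence, $\Omega'-A\to0$ in $L^2$ and $\Omega-\Omega'\to0$ in probability. As $A\ge c$,

$$\sum_i\Bigl|\frac{W_i}\Omega-\frac{W_i'}A\Bigr|\le\frac{\Omega-\Omega'}\Omega+\Omega'\Bigl|\frac1\Omega-\frac1A\Bigr|\to0$$

in probability. The left side is at most $1+\Omega'/c$, which is bounded in $L^2$, so the convergence also holds in $L^1$. Taking expectations and using the first part of (10) proves the theorem. ∎

## E. Proof of Proposition 2

Let $\chi_1,\ldots,\chi_N$ be the values of one coordinate. Put $\bar\chi=\sum_kw_k\chi_k$, $\Delta_k=\chi_k-\bar\chi$ and $v=\sum_kw_k\Delta_k^2$, which is almost surely positive. Since $\Delta_k^2/v\le1/w_k$, the law of large numbers gives, as the ambient dimension $n$ grows,

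$$r_k^2/n\to c_k:=\mathbb E[\Delta_k^2/v]=\int_0^\infty\mathbb E[\Delta_k^2e^{-\theta v}]\,\mathrm d\theta\quad\text{almost surely}.$$

We show that $c_j>c_1$ for $j\ne1$. The identity $\sum_kw_k(\chi_k-z)^2=v+(z-\bar\chi)^2$ implies

$$\sqrt{\pi/\theta}\,(\Delta_j^2-\Delta_1^2)\,e^{-\theta v}=\int\bigl[(\chi_j-z)^2-(\chi_1-z)^2\bigr]\prod_ke^{-\theta w_k(\chi_k-z)^2}\,\mathrm dz.$$

For fixed $z$, independence shows that the expected integrand is a positive multiple of $\psi(\theta w_j)-\psi(\theta w_1)$, where

$$\psi(\beta)=\frac{\mathbb E[(\chi_1-z)^2e^{-\beta(\chi_1-z)^2}]}{\mathbb E[e^{-\beta(\chi_1-z)^2}]}.$$

The derivative of $\psi$ is minus a nonzero variance. Since $w_j<w_1$, the expected integrand is positive, and Fubini's theorem gives $c_j>c_1$.

By (2), $\log(\alpha_1(\xi)/\alpha_j(\xi))$ is Gaussian given the cloud, with mean $\frac\lambda2(c_j-c_1)n+o(n)$ and variance $O(n)$. Hence $\gamma_1\to1$. ∎

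## F. Proof of Theorem 4

A location of mass $p$ has squared radius $(1-p)/p$. Applying Proposition 1 with $d=1$, and using $u/2\le u^2/16+1$, we get

$$\Gamma(p)\le4\exp\Bigl(-\frac{\rho^2}{32p}\Bigr),\qquad0<p\le\tfrac12.\tag{11}$$

### F.1 Short horizons

Put $p_0=M^{\delta-1}$, so that $\rho^2/p_0\ge M^\delta$. For large $M$, (11) gives

$$\Gamma(p)\le\eta p\quad\text{for }p\le p_0,\qquad\text{where }\eta=4Me^{-M^\delta/32}.$$

Let $Q_j$ be the fraction of particles at state 1 just before the $j$-th weighting. Given the past, $NQ_j$ is binomial with success probability

$$\pi_j=\varepsilon+(1-2\varepsilon)\Gamma(\widehat P_{j-1}).$$

Moreover, $\widehat P_j\le L_jQ_j$, where $L_j=\exp(1/(2\sigma^2)+|\zeta_j|/\sigma)$. The variable $L_j$ is independent of $Q_j$ and of the past, and all its moments are finite.

Let $\tau$ be the first $j$ with $\widehat P_j>p_0$. On $\{\tau\ge j\}$ we have $\pi_j\le2/M$ for large $M$. Since $N\ge M$, for each integer $k\ge1$,

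$$\mathbb E[Q_j^k\mid\text{past}]\le C_kN^{-k}\sum_{l=1}^k(N\pi_j)^l\le C_k'\,\pi_jM^{1-k}$$

on this event. Put $e_j=\mathbb E[\pi_j\mathbf 1\{\tau\ge j\}]$. Markov's inequality for $(L_jQ_j)^k$ gives

$$\mathbb P(\tau=j)\le C_k''M^{1-k\delta}e_j.$$

We also have $e_1=\varepsilon$ and, for large $M$,

$$e_{j+1}\le\varepsilon+\eta\,\mathbb E[L_1]\,e_j\le\varepsilon+e_j/2.$$

Thus $e_j\le2\varepsilon$ for all $j$, and $\mathbb P(\tau\le J)=O(M^{b+1-k\delta})$. This tends to zero for $k>(b+1)/\delta$, which proves the first claim.

Finally, $\mathbb E[Z_j]=\frac12(1-(1-2\varepsilon)^j)$ and $J\varepsilon\to\infty$, so $\mathcal E_J\to\frac12$.

### F.2 Long horizons

We may assume that $M$, and hence $T$, is large. For any fixed $\kappa\in(0,\frac1{10}]$ we then have

$$\Gamma(p)\ge(1-\kappa)p\quad\text{for }p\ge1/M,\qquad\Gamma(p)\le(1+\kappa)p\quad\text{for all }p.\tag{12}$$

The first inequality follows from Theorem 1, since the radius is at most $\sqrt M\le e^T$. For the second, (11) covers $p<\rho^3$. If $p\ge\rho^3$, then $Y^2\le2/\rho+2\xi^2$, and (3) and (7) give

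$$\Gamma(p)/p\le\mathbb E[e^{\lambda(1/2+1/\rho+\xi^2)}]\to1.$$

The rest of the proof uses only (12) and the symmetry $\Gamma(1-p)=1-\Gamma(p)$. It therefore also covers multinomial resampling.

From here on, $Q_j$ and $P_j$ denote the mass on the *true* state $Z_j$ before and after the $j$-th weighting. Thus $Q_0=P_0=1$ and $|\widehat P_j-Z_j|=1-P_j$. Define

$$V(q)=\min\Bigl\{\sqrt{(1-q)/q},\,H\Bigr\},\qquad H=\kappa^2\sqrt M\ge1.$$

**Step 1: resampling and propagation.** We show that, for an absolute constant $C_0$,

$$\mathbb E[V(Q_{j+1})\mid P_j=p]\le(1+C_0\kappa)V(p)+C_0\sqrt M\varepsilon.\tag{13}$$

This is trivial if $V(p)=H$. Otherwise $p\ge1/(2H^2)\ge1/M\ge\varepsilon$.

A switch of the true state contributes at most $\varepsilon H$. Without a switch, $NQ_{j+1}\sim\mathrm{Bin}(N,\pi)$ with $\pi=\varepsilon+(1-2\varepsilon)\Gamma(p)$. By (12),

$$(1-2\kappa)p\le\pi\le3p,\qquad1-\pi\le2(1-p)+\varepsilon.$$

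By Chebyshev's inequality, the event $\{Q_{j+1}<(1-3\kappa)p\}$ contributes at most

$$H\,\frac{6(1-p)+3\varepsilon}{\kappa^2Mp}\le6\kappa^2\bigl(V(p)+H\varepsilon\bigr).$$

Let $F_1$ be the fraction of offspring drawn from the wrong state, and let $F_2$ be the fraction that switch. Then $1-Q_{j+1}\le F_1+F_2$. Using Jensen's inequality and $\sqrt{F_2}\le\sqrt NF_2$, we get

$$\mathbb E\sqrt{F_1}\le\sqrt{(1+\kappa)(1-p)},\qquad\mathbb E\sqrt{F_2}\le\min\{\sqrt\varepsilon,\sqrt N\varepsilon\}=\sqrt M\varepsilon.$$

Since $p^{-1/2}\le1+V(p)$, the event $\{Q_{j+1}\ge(1-3\kappa)p\}$ contributes at most

$$(1-3\kappa)^{-1/2}\Bigl[\sqrt{1+\kappa}\,V(p)+\sqrt M\varepsilon\,(1+V(p))\Bigr].$$

As $\sqrt M\varepsilon\le M^{-1/2}\le\kappa$, adding the three contributions proves (13).

**Step 2: weighting.** Weighting multiplies the odds $(1-q)/q$ by an independent lognormal variable $\Lambda$, with $\mathbb E\sqrt\Lambda=\beta:=e^{-1/(8\sigma^2)}<1$. Fix $\kappa$ so small that $C_0\kappa\le1$ and $\beta(1+C_0\kappa)<1$. We claim that for some $c\in(0,1)$ depending only on $\sigma$,

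$$\mathbb E[V(Q_{j+1})\mid Q_j=q]\le(1-c)V(q)+C_0\sqrt M\varepsilon\qquad\text{for }q\ge\frac1{2M}.\tag{14}$$

If $V(q)<H$, this follows from $\mathbb E[V(P_j)\mid Q_j=q]\le\beta V(q)$ and (13).

If $V(q)=H$, the odds are still at most $2M$. With a fixed positive probability $\Lambda\le\kappa^4/32$, and then $V(P_j)\le H/4$. On that event (13) bounds the conditional mean of $V(Q_{j+1})$ by $H/2+C_0\sqrt M\varepsilon$. On its complement we use $V\le H$. This proves (14).

**Step 3: recovery from small mass.** From any state, $NQ_{j+1}$ stochastically dominates $\mathrm{Bin}(N,\varepsilon)$. Hence

$$\mathbb P\Bigl(Q_{j+1}\ge\frac1{2M}\Bigm|Q_j\Bigr)\ge\frac{M\varepsilon}8.$$

Indeed, if $N\varepsilon\le1$, one success suffices, and this has probability at least $N\varepsilon/2$. If $N\varepsilon>1$, the bound is the Paley–Zygmund inequality.

Define $\widetilde V(q)=V(q)+\frac c2H\,\mathbf 1\{q<1/(2M)\}$. Since $V(q)=H$ for $q<1/(2M)$, we have $\widetilde V\le(1+\frac c2)V$. Combining this with (14) and the last display,

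$$\mathbb E[\widetilde V(Q_{j+1})\mid Q_j=q]-\widetilde V(q)\le\begin{cases}-\frac c2V(q)+2C_0\sqrt M\varepsilon,&q\ge1/(2M),\\[2pt]-\frac c{16}HM\varepsilon,&q<1/(2M).\end{cases}$$

Take expectations and sum over $j=0,\ldots,J$. As $\widetilde V(Q_0)=0$ and $\widetilde V\ge0$, we obtain

$$\frac1J\sum_{j=1}^J\mathbb E\Bigl[V(Q_j)\mathbf 1\Bigl\{Q_j\ge\frac1{2M}\Bigr\}\Bigr]\le C\sqrt M\varepsilon,\qquad\frac1J\sum_{j=1}^J\mathbb P\Bigl(Q_j<\frac1{2M}\Bigr)\le\frac CM.$$

Finally, $1-P_j\le\min\{1,V(P_j)\}$ and $\mathbb E[V(P_j)\mid Q_j]\le V(Q_j)$. Therefore $\mathcal E_J\le C\sqrt M\varepsilon+C/M\le2C/\sqrt M$. ∎

## G. Proof of Proposition 3

By (4), $\Gamma$ is smooth on $(0,1)$ and $\Gamma(\frac12)=\frac12$. Differentiating gives

$$\Gamma'(\tfrac12)=(1+\lambda)k,\qquad k=\mathbb E[\operatorname{sech}^2(a\xi)]>0.$$

Gaussian integration by parts and the strict Cauchy–Schwarz inequality yield

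$$ak=\mathbb E[\xi\tanh(a\xi)]<\sqrt{\mathbb E[\tanh^2(a\xi)]}=\sqrt{1-k}.$$

Hence $k+\lambda(1+\lambda)k^2<1$. The left side increases with $k$ and equals one at $k=1/(1+\lambda)$. It follows that $\Gamma'(\frac12)<1$.

Choose $\delta\in(0,\frac12)$ and $\theta<1$ such that $|\Gamma(p)-\frac12|\le\theta\delta$ whenever $|p-\frac12|\le\delta$. By Hoeffding's inequality, one step leaves this interval with probability at most $2e^{-2cN}$, where $c=(1-\theta)^2\delta^2$. A union bound over $e^{cN}$ steps completes the proof. ∎
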